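\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\algo}{\textsc{Graph2Seq}}
\newcommand{\relu}{\operatorname{relu}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ts}{T_\star}

\title{Inverting \algo: A Sharp Square-Root Length Threshold\\ for Random Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\algo{} represents each vertex of a graph by its trajectory under a noisy ReLU recurrence. The graph is known to be recoverable from these trajectories as their length tends to infinity. We ask how many steps are needed when the state dimension $d$, the weights and the noise level are independent of the number of vertices $n$. For a uniformly random directed graph, the optimal length is $(2+o(1))\sqrt{n/(d\log_2 n)}$. No choice of weights does better, and every invertible nonnegative weight matrix with a positive bias attains this length under exhaustive decoding. For such weights the transition is all-or-nothing: just below the threshold, no given edge can be guessed with a constant advantage. For uniformly random undirected graphs we find the optimal length within a factor $\sqrt2$. In the worst case over directed graphs it is $\Theta(n/\log n)$. The main tool is a lower bound on the Krylov volumes of a random adjacency matrix that holds for all nonzero $\{0,\pm1\}$ starting vectors at once.
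\end{abstract}

\section{Introduction}

A graph neural network that is meant to scale must use the same parameters on graphs of every size. \citet{g2s} proposed to let the \emph{length} of the representation grow instead. Their method, \algo, iterates one graph convolution with additive Gaussian noise and keeps the whole time-series at each vertex. Their Theorem~1 states that this representation is lossless: a directed graph can be inferred from it with error probability tending to zero as the length $T$ tends to infinity. The theorem gives no rate. The network built on it truncates the sequence, and the effect of the length is left as an open direction.

In this paper we ask: \emph{for a fixed network, how many steps does it take before the sequence determines the graph?} There is a natural guess. Each vertex has $n-1$ possible in-neighbors, and each step gives $d$ noisy equations about them. Linear regression therefore needs at least $(n-1)/d$ steps, and exploiting the fact that the unknowns are bits might save a logarithmic factor.

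This guess is right in the worst case, but the length needed for a typical graph is about its square root (\S\ref{sec:main}). The reason is that the recurrence amplifies old noise while new noise stays at the same level. On a dense random graph, one coordinate of the state at time $t$ can carry about $\frac t2\log_2 n$ new bits. The time-series of a vertex then carries about $\frac d4T^2\log_2 n$ bits, which equals $n$ at
\begin{equation}\label{eq:Tstar}
\Ts=2\sqrt{\frac{n}{d\log_2 n}} .
\end{equation}
Two things are needed to make this count exact. The states can grow like $n^t$, so we must show that no ReLU network of this form can use more than the rate $n^{t/2}$. We must also show that each of the $2^{n-1}-1$ wrong neighborhoods is tested at the full rate. The second point leads to a problem about Krylov spaces of random matrices (\S\ref{sec:krylov}).

Call the weights \emph{positive} if the weight matrix is invertible with nonnegative entries and the bias has positive entries. For $d=1$ this means that both numbers are positive. For fixed parameters, zero initial state and any fixed $\varepsilon\in(0,1)$, we prove the following.
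\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item On a uniformly random directed graph, $(1-\varepsilon)\Ts$ steps are insufficient for all weights, and $(1+\varepsilon)\Ts$ steps suffice for all positive weights.
\item In the same model with positive weights, after $(1-\varepsilon)\Ts$ steps no decoder guesses a given adjacency entry with probability above $\frac12+o(1)$.
\item On a uniformly random undirected graph, the optimal length lies between $(1-\varepsilon)\Ts/\sqrt2$ and $(1+\varepsilon)\Ts$.
\item Recovering \emph{every} directed graph takes $(2-\varepsilon)n/(d\log_2n)$ steps for all weights. With positive weights $O(n/\log n)$ steps suffice, and $(2+\varepsilon)n/(d\log_2n)$ suffice if the noise level is a small enough constant.
\end{enumerate}
These results concern information. Our decoders take time exponential in $n$, and the saving is in steps rather than in stored bits, since the states have up to $O(T\log n)$ binary digits before the point.

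\section{Related Work}

\textbf{Learning a graph from its dynamics.}
The invertibility theorem of \citet{g2s} rests on the directed information graphs of \citet{quinn}. For stable linear stochastic differential equations, \citet{bento10,bento11} show that sparse graphs need observation time $\Theta(\log n)$, and that dense ones, with entries of order $n^{-1/2}$, need $\Omega(n)$. \citet{vlv} estimate a stable symmetric matrix to a fixed entrywise accuracy from $O(\log n)$ steps. A fixed accuracy does not resolve the edges of a dense graph scaled to be stable, whose entries tend to zero. \citet{du} find the threshold for recovery from voter dynamics. For explosive systems, the least-squares error can decay exponentially in time \citep{faradonbeh,sarkar}, but the design matrix is singular until there are $n$ observations. That instability produces information is also familiar from control under communication constraints \citep{tatikonda}. We know of no earlier result that recovers a dense random graph from $o(n/\log n)$ steps of a fixed noisy recurrence.

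\smallskip\noindent
\textbf{Regression with binary coefficients.}
The constant $2$ in our worst-case bound is that of the coin-weighing problem of \citet{er}. \citet{gz} recover a discrete coefficient vector from one observation when the noise is exponentially small, and \citet{rxz} prove an all-or-nothing transition for sparse regression. In these works the design is independent of the unknown. Here the unknown graph generates the design.

\smallskip\noindent
\textbf{Recurrent graph networks.}
\citet{rg} show that recurrent networks with random initialization, given the graph size, can simulate graph algorithms on connected graphs. Their networks are specially programmed and have noiseless updates. Our lower bound uses an observation of \citet{oono} from the study of oversmoothing: the ReLU preserves the span of a nonnegative eigenvector, so the distance to that span grows at a rate governed by the rest of the matrix.

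\smallskip\noindent
\textbf{Krylov spaces of random matrices.}
Known results include controllability of random graphs \citep{ot}, absence of low-degree factors of the characteristic polynomial \citep{ow}, and control of the kernels of low-degree polynomials modulo primes \citep{xiang}. These are statements about exact rank. \citet{pv} bound the conditioning of a Krylov matrix for a random starting block. We need the correct power of $n$, for exponentially many starting vectors simultaneously. Our proof borrows the coordinate-exposure argument of \citet{odlyzko}, the Fourier and H\"older method of \citet{halasz} in the spirit of \citet{fjz}, and the treatment of intermediate singular values in \citet{tv10}.

\section{Graphs as Finite Sequences}\label{sec:main}

\subsection{The Recovery Problem}

Let $G$ be a directed graph without loops on a set $V$ of $n$ vertices, and let $\Gamma(v)$ be the set of in-neighbors of $v$. An undirected edge is a pair of opposite edges. The \algo{} states $x_v(t)\in\R^d$ start at $x_v(0)=0$ and evolve by
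\begin{equation}\label{eq:dyn}
x_v(t+1)=\relu\big(g_t(\Gamma(v))\big)+\sigma\xi_v(t+1),
\qquad g_t(S)=W\sum_{u\in S}x_u(t)+b .
\end{equation}
The $\xi_v(t)$ are independent standard Gaussian vectors. Throughout, $d$, $W\in\R^{d\times d}$, $b\in\R^d$ and $\sigma>0$ are fixed while $n\to\infty$. A \emph{decoder of length $T$} knows these parameters and sees $x_v(t)$ for all $v\in V$ and $t\le T$. As in \citet{g2s}, its goal is the adjacency matrix $A$, where $A_{vu}=1$ exactly when $u\in\Gamma(v)$.

\subsection{Random Graphs}

\textbf{A sharp threshold.}
Our main result identifies \eqref{eq:Tstar} as the optimal length for almost all directed graphs (proof in Appendix~\ref{app:main}).

\begin{thm}\label{thm:main}
Let $G$ be a uniformly random directed graph, and fix $\varepsilon\in(0,1)$ and distinct vertices $u,v$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item For any weights, every decoder of length $T\le(1-\varepsilon)\Ts$ outputs $\Gamma(v)$ with probability $o(1)$. This holds even if it is told all the other in-neighborhoods.
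\item For positive weights and $T\ge(1+\varepsilon)\Ts$, some decoder of length $T$ outputs $G$ with probability $1-o(1)$.
\item For positive weights, every decoder of length $T\le(1-\varepsilon)\Ts$ outputs $A_{vu}$ with probability at most $\frac12+o(1)$.
\end{enumerate}
\end{thm}

Thus no training of $W$ and $b$ can improve the leading term achieved by $W=I$ and $b=\one$. Some assumption on the weights is needed in (b), as $W=0$ shows. Growth of the states is also essential. If the ReLU is replaced by an activation whose values are bounded by a fixed power of $n$, then Lemma~\ref{lem:volume} below, applied with a ball of polynomial radius at each step, shows that $\Omega(n/\log n)$ steps are needed.

\smallskip\noindent
\textbf{Undirected graphs.}
An undirected graph has half as many bits, which costs a factor $\sqrt2$ in the lower bound (proof in Appendix~\ref{app:undirected}).

\begin{thm}\label{thm:undirected}
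Let $G$ be a uniformly random undirected graph and fix $\varepsilon\in(0,1)$. For any weights, every decoder of length $T\le(1-\varepsilon)\Ts/\sqrt2$ outputs $G$ with probability $o(1)$. For positive weights and $T\ge(1+\varepsilon)\Ts$, some decoder outputs $G$ with probability $1-o(1)$.
\end{thm}

\subsection{Worst-Case Graphs}

The square-root saving does not extend to all directed graphs. If the in-neighbors of a vertex have no in-neighbors themselves, nothing is amplified. Such stars are asymptotically the hardest case when the weights are positive and the noise is small (proof in Appendix~\ref{app:worst}).

\begin{thm}\label{thm:worst}
Fix $\varepsilon\in(0,1)$.
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item For any weights and any decoder of length $T\le(2-\varepsilon)n/(d\log_2n)$, some directed graph is recovered with probability $o(1)$.
\item For positive weights, a decoder of length $O(n/\log n)$ recovers every directed graph with probability $1-o(1)$, uniformly over graphs. There is a $\sigma_0=\sigma_0(W,b,\varepsilon)>0$ such that length $\lceil(2+\varepsilon)n/(d\log_2n)\rceil$ suffices for each fixed $\sigma\in(0,\sigma_0]$.
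\end{enumerate}
\end{thm}

\section{Krylov Spaces of Random Graphs}\label{sec:krylov}

A wrong neighborhood differs from the true one by a nonzero row vector $z\in\{0,\pm1\}^n$. When all ReLUs are active, the first noise vector enters the resulting discrepancies through $z,zA,zA^2,\dots$. What is new at step $t$ is measured by
\[
\beta_t(z)=\operatorname{dist}\big(zA^t,\ \operatorname{span}(z,zA,\dots,zA^{t-1})\big),\qquad \beta_0(z)=\|z\|.
\]
The product of these distances is the volume spanned by the Krylov vectors. In Appendix~\ref{app:krylov} we prove:

\begin{thm}\label{thm:krylov}
There is an absolute constant $K$ with the following property. Let $t_n=o(\sqrt n)$, and let $A$ be the adjacency matrix of a uniformly random directed or undirected graph. With probability $1-o(1)$,
\[
\beta_t(z)\ge n^{-3}\big(\sqrt n/K\big)^t
\qquad\text{for all nonzero }z\in\{0,\pm1\}^n\text{ and all }0\le t\le t_n .
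\]
\end{thm}

\textbf{Idea of the proof.}
It is tempting to reveal $zA,zA^2,\dots$ in turn and use the remaining randomness of $A$ at each step. However, these vectors can reveal about $\frac14t^2\log_2n$ bits per column, and for $d=1$ this uses up the matrix exactly at $t=\Ts$. Instead we set aside ten rows and condition on the submatrix that remains. If $\beta_t(z)$ is small, those rows approximately satisfy one linear equation whose coefficients are polynomials in the submatrix. There are only $e^{o(n)}$ essentially different choices of polynomials. Each equation holds with probability $O(4^{-0.9n})$, which is small enough for a union bound over the $3^n$ vectors $z$.

\section{Conclusion}

For fixed parameters, the optimal length of a lossless \algo{} representation is $(1+o(1))\Ts$ on uniformly random directed graphs, and $\Theta(n/\log n)$ on the hardest directed graphs. Three questions remain open. The first is to close the factor $\sqrt2$ in Theorem~\ref{thm:undirected}, which appears to require decoding the rows jointly. The second is the worst case over undirected graphs, where the star above no longer works because its center feeds back into its leaves. The third is whether any polynomial-time decoder succeeds with $n^{1-\Omega(1)}$ steps on random graphs.

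\appendix

\section{Background: Random Matrices}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $s_1\ge s_2\ge\cdots$ for singular values, and $J$ for the all-ones matrix. Constants $c,C>0$ may change from line to line and may depend on the fixed parameters. We always take $n$ large. ``With high probability'' means with probability $1-o(1)$. We use four standard facts.

\begin{enumerate}[label=(F\arabic*),itemsep=2pt]
\item A $k\times k$ matrix of independent uniform signs has norm at most $3\sqrt k$ with probability at least $1-Ce^{-ck}$. The same holds for a symmetric matrix with independent uniform signs on and above the diagonal \citep[\S2.3]{tao}. Hence $\|A-J/2\|\le2\sqrt n$ with probability at least $1-Ce^{-cn}$ in both graph models.
\item If $\omega$ is a vector of independent uniform signs and $Q$ is a complex orthogonal projection of rank $r$, then $\Pr[\|Q\omega\|^2\le r/2]\le2e^{-cr}$. This is the Hanson--Wright inequality \citep{rv} applied to $\operatorname{Re}Q$.
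\item If a matrix has linearly independent rows, then $\sum_is_i^{-2}$ equals the sum of the inverse squared distances from each row to the span of the others \citep{tv10}.
\item For the symmetric sign matrix in (F1), with probability $1-k^{-\omega(1)}$ every interval of length $1$ contains at most $C\sqrt k$ eigenvalues \citep{esy,tv11}.
\end{enumerate}

\section{Section~\ref{sec:main} Proofs}

Let $X(t)$ and $\Xi(t)$ be the $n\times d$ matrices with rows $x_v(t)^\top$ and $\xi_v(t)^\top$, and let $X=(X(t))_{t=1}^T$. Then
\[
X(t+1)=\relu\big(AX(t)W^\top+\one b^\top\big)+\sigma\Xi(t+1).
\]
Fix a vertex $v$. For a candidate $S\subseteq V\setminus\{v\}$, define its residuals and likelihood by
\[
e_t(S)=x_v(t+1)-\relu(g_t(S)),\qquad
\Lambda(S)=\prod_{t=0}^{T-1}\exp\big(-\|e_t(S)\|^2/2\sigma^2\big)\le1 .
\]
We say that $S$ \emph{$R$-fits} $v$ if $\|e_t(S)\|\le R$ for all $0\le t<T$. Discarding observations is allowed, so each claim need only be proved at the extreme value of $T$. For $T=O(\Ts)$ we often use $T^2+T\log n=o(n)$.

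\subsection{A Volume Bound}

A \emph{tube with section} $B\subseteq\R^{dT}$ is a set of trajectories of the form $\{(x_v(t)-c_t)_{t=1}^T\in B\}$, where each $c_t$ is a fixed measurable function of $(x_u(t))_{u\ne v}$.

\begin{lem}\label{lem:volume}
Let $\Gamma(v)$ be uniform on a family $\mathcal S$ of $N$ sets and independent of the other in-neighborhoods. Put $Z=\sum_{S\in\mathcal S}\Lambda(S)$. If $\mathcal T$ is a union of $M$ tubes with section $B$, then for every $\theta>0$,
\[
\Pr[Z\le\theta]\le\Pr[X\notin\mathcal T]+\theta M\sigma^{-dT}\vol(B)/N .
\]
A decoder that knows the other in-neighborhoods outputs $\Gamma(v)$ with probability at most $\Pr[Z\le\theta]+1/\theta$. Both statements hold for any measurable activation.
\end{lem}

\begin{proof}
Condition on the other in-neighborhoods. Let $f(X)$ be the product of the transition densities of the vertices other than $v$, which does not involve $\Gamma(v)$. The density of $X$ is
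\[
f(X)\,(2\pi\sigma^2)^{-dT/2}Z/N .
\]
For the first claim it suffices to show that $f$ integrates to $\vol(B)$ over a tube. Substitute $y_t=x_v(t)-c_t$, which has Jacobian one, and fix $(y_t)\in B$. The factor of $f$ at time $t$ is a probability density in $(x_u(t))_{u\ne v}$. Its parameters depend only on $y_{t-1}$ and $(x_u(t-1))_{u\ne v}$. Integrating in the order $t=T,\dots,1$ therefore gives $1$.

For the second claim, the posterior probability of $S$ is $\Lambda(S)/Z\le1/Z$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

In both random graph models, with high probability $\|A-J/2\|\le2\sqrt n$ and all in-degrees are at least $n/3$. We use these properties freely. The first lemma confines the trajectory for arbitrary weights.

\begin{lem}\label{lem:perron}
Let $T\le n$, and let $\pi$ be a nonnegative unit vector with $A\pi=\lambda\pi$, where $\lambda$ is the spectral radius of $A$. In both random graph models, with high probability, for all $1\le t\le T$ we have $\|X(t)\|_F\le(Cn)^t$ and
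\[
\delta_t:=\min_{y\in\R^d}\|X(t)-\pi y^\top\|_F\le(C\sqrt n)^t .
\]
\end{lem}

\begin{proof}
Such a $\pi$ exists by the Perron--Frobenius theorem, and $\lambda\ge n/3$ because of the row sums. Write
\[
\lambda\pi=\tfrac12\langle\one,\pi\rangle\one+(A-J/2)\pi .
\]
Taking norms gives $\langle\one,\pi\rangle\ge\sqrt n/2$. Applying the orthogonal projection $\Pi$ onto $\pi^\perp$ then gives $\|\Pi\one\|\le8$. Consequently
\[
\|\Pi A\|\le\|A-J/2\|+\tfrac12\sqrt n\,\|\Pi\one\|\le6\sqrt n .
\]
The space $\{\pi y^\top:y\in\R^d\}$ is preserved by $X\mapsto AXW^\top$. It is also preserved by the ReLU, since $\pi\ge0$. The ReLU is $1$-Lipschitz, so it does not increase the distance to this space. Hence
\[
\delta_{t+1}\le6\sqrt n\,\|W\|\,\delta_t+\sqrt n\,\|b\|+\sigma\|\Xi(t+1)\|_F .
\]
With high probability $\|\Xi(t)\|_F\le2\sqrt{nd}$ for all $t\le T$. Induction from $\delta_0=0$ gives the bound on $\delta_t$. The same induction with $\|A\|\le n$ bounds $\|X(t)\|_F$.
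\end{proof}

\begin{proof}[Proof of part (a)]
Let $\tau=1-\varepsilon$ and $T=\lfloor\tau\Ts\rfloor$. Let $v'$ maximize $\pi_{v'}$ over $V\setminus\{v\}$. Since $\lambda\pi_v\le n\pi_{v'}$, we have $\pi_{v'}>0$, and $\alpha=\pi_v/\pi_{v'}$ lies in $[0,3]$. By Lemma~\ref{lem:perron}, with high probability
\[
\|x_v(t)-\alpha x_{v'}(t)\|\le4(C\sqrt n)^t\qquad(1\le t\le T).
\]
Rounding $\alpha$ down to a multiple of $(Cn)^{-T}$ adds at most $1$ to the left side.

So with high probability $X$ lies in a fixed union of $M=e^{O(T\log n)}$ tubes, one for each choice of $v'$ and of the rounded $\alpha$. Their common section is a product of balls, with
\[
\vol(B)\le\prod_{t=1}^T(C'\sqrt n)^{dt}=n^{dT^2/4}\,e^{O(T^2+T\log n)}=2^{(\tau^2+o(1))n}.
\]
Apply Lemma~\ref{lem:volume} with $N=2^{n-1}$. For each fixed $\eta>0$, with high probability
\begin{equation}\label{eq:Z}
Z\ge2^{(1-\tau^2-\eta)n}.
\end{equation}
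Taking $\eta<1-\tau^2$ in the second claim of that lemma proves (a).
\end{proof}

For the other two parts we compare $X$ with the linear process driven by the same noise,
\[
Y(0)=0,\qquad Y(t+1)=AY(t)W^\top+\one b^\top+\sigma\Xi(t+1).
\]
For a row vector $z$, let $\mathcal E_z$ be the event that $\|zY(t)W^\top\|\le2n$ for all $2\le t<T$.

\begin{lem}\label{lem:smallball}
Let the weights be positive and let $T=(\tau+o(1))\Ts$ for a fixed $\tau>0$. In both random graph models the following hold.
\begin{enumerate}[label=(\roman*),itemsep=1pt,topsep=2pt]
\item With high probability, for every $v$, the set $\Gamma(v)$ $n$-fits $v$, and $\mathcal E_{\one_S-\one_{\Gamma(v)}}$ occurs for every $S$ that $n$-fits $v$.
\item With high probability over $A$, we have $\Pr[\mathcal E_z\mid A]\le2^{-(\tau^2-o(1))n}$ uniformly over nonzero $z\in\{0,\pm1\}^n$.
\end{enumerate}
\end{lem}

\begin{proof}
(i) With high probability all entries of $\Xi(1),\dots,\Xi(T)$ are at most $\log n$ in absolute value, and all entries of $A\Xi(1)$ are at most $n^{2/3}$ in absolute value. Then each $\Gamma(v)$ $n$-fits $v$.

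Since $X(1)=\one b^\top+\sigma\Xi(1)=Y(1)$, the entries of $AX(1)$ are at least $cn$. Every row of $W$ is nonnegative and nonzero. So the arguments of the ReLU in the next step are at least $c'n$, and $X(2)=Y(2)\ge1$ entrywise. The same reasoning gives $X(t)=Y(t)\ge1$ for all $2\le t\le T$.

For these $t$, the vector $g_t(S)$ is positive for every $S$. Thus, with $z=\one_S-\one_{\Gamma(v)}$,
\[
zY(t)W^\top=\big(e_t(\Gamma(v))-e_t(S)\big)^\top\qquad(2\le t<T),
\]
which proves (i).

(ii) Fix $A$ satisfying the conclusion of Theorem~\ref{thm:krylov} with $t_n=T$, and condition on $\Xi(t)$ for all $t\ge2$. Put $\gamma_j=zA^j\Xi(1)$, a vector with $d$ entries. Then
\[
zY(j+1)W^\top=\sigma\gamma_j(W^\top)^{j+1}+\text{a fixed vector}.
\]
Thus $\mathcal E_z$ confines each $\gamma_j$, for $1\le j\le T-2$, to a fixed set of volume at most $(4n/\sigma)^d|\det W|^{-j-1}$. Given $\gamma_0,\dots,\gamma_{j-1}$, the vector $\gamma_j$ is Gaussian with covariance $\beta_j(z)^2I_d$, so its density is at most $\beta_j(z)^{-d}$. Therefore
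\[
\Pr[\mathcal E_z\mid A]\le\prod_{j=1}^{T-2}\frac{(4n^4/\sigma)^d}{|\det W|^{j+1}}\Big(\frac K{\sqrt n}\Big)^{dj}
=n^{-dT^2/4}\,e^{O(T^2+T\log n)}=2^{-(\tau^2-o(1))n}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of part (b)]
Take $\tau=1+\varepsilon$. For each $v$, output any set that $n$-fits $v$. By Lemma~\ref{lem:smallball} and a union bound over pairs $(v,S)$, the error probability is at most $o(1)+n2^n2^{-(\tau^2-o(1))n}=o(1)$.
\end{proof}

\begin{proof}[Proof of part (c)]
Take $\tau=1-\varepsilon$ and fix $\delta\in(0,1/2)$ with $\delta^2<1-\tau^2$. Let $\mathcal C$ be the family of candidates $S$ with $|S\triangle\Gamma(v)|\le(\frac12-\delta)n$. Hoeffding's inequality gives $|\mathcal C|\le2^{(1-\delta^2)n}$.

By Lemma~\ref{lem:smallball} and Markov's inequality, with high probability at most $1+2^{(1-\tau^2-\delta^2/2)n}$ members of $\mathcal C$ $n$-fit $v$. Each has likelihood at most $1$. The sets that do not $n$-fit $v$ have total likelihood at most $2^ne^{-n^2/2\sigma^2}\le1$. Comparing with \eqref{eq:Z} for $\eta=\delta^2/4$ shows that $\sum_{S\in\mathcal C}\Lambda(S)/Z\to0$ in probability.

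The prior and the likelihood both factor over vertices, so $\Lambda(S)/Z$ is the posterior of $\Gamma(v)$ given $X$. Let $\Gamma'$ be a sample from this posterior, conditionally independent of $\Gamma(v)$ given $X$. Since $\delta$ can be arbitrarily small, we have shown that $\E|\Gamma'\triangle\Gamma(v)|\ge(\frac12-o(1))n$.

Put $m_u=\E[2A_{vu}-1\mid X]$. Conditional independence gives
\[
\sum_{u\ne v}\E\,m_u^2=n-1-2\,\E|\Gamma'\triangle\Gamma(v)|\le o(n).
\]
By symmetry $\E\,m_u^2=o(1)$ for each $u\ne v$. The best guess of $A_{vu}$ is correct with probability $\frac12+\frac12\E|m_u|=\frac12+o(1)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:undirected}}\label{app:undirected}

\begin{proof}
The proof of Theorem~\ref{thm:main}(b) used only Lemma~\ref{lem:smallball}, so it gives the upper bound.

For the lower bound, let $\tau=(1-\varepsilon)/\sqrt2$ and $T=\lfloor\tau\Ts\rfloor$. Let $v'$ maximize $\pi_{v'}$ over $V$, and round each ratio $\pi_v/\pi_{v'}\in[0,1]$ down to a multiple $\alpha_v$ of $(Cn)^{-T}$. By Lemma~\ref{lem:perron}, with high probability
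\[
\|x_{v'}(t)\|\le(Cn)^t,\qquad\|x_v(t)-\alpha_vx_{v'}(t)\|\le(C'\sqrt n)^t
\]
for all $v\ne v'$ and $1\le t\le T$. There are $e^{O(nT\log n)}$ choices of $v'$ and $(\alpha_v)$. Hence with high probability $X$ lies in a fixed set $\mathcal T$ of volume at most
\[
e^{O(nT\log n)}\cdot e^{O(T^2\log n)}\cdot2^{(\tau^2+o(1))n^2}=2^{(\tau^2+o(1))n^2}.
\]
For every graph the density of $X$ is at most $\sigma^{-ndT}$, and the probabilities with which a decoder outputs the different graphs sum to at most one. Its success probability is therefore at most
\[
o(1)+\sigma^{-ndT}\vol(\mathcal T)\,2^{-n(n-1)/2}.
\]
This is $o(1)$ because $\tau^2<1/2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:worst}}\label{app:worst}

\begin{proof}[Proof of part (a)]
Let $\Gamma(v)$ be a uniformly random set of size $\lfloor n/2\rfloor$, and let all other in-neighborhoods be empty. There are $N=2^{n-o(n)}$ choices. For $u\ne v$ and $t\ge1$ we have $x_u(t)=\relu(b)+\sigma\xi_u(t)$. So with high probability each $x_v(t)$, $t\le T$, lies within $\sqrt n\log n$ of its noiseless value, which is the same for all choices. This is one tube, whose section has volume at most
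\[
(2\sqrt n\log n)^{dT}\le2^{(1-\varepsilon/2+o(1))n}.
\]
By Lemma~\ref{lem:volume}, the success probability averaged over these graphs is $o(1)$.
\end{proof}

\begin{proof}[Proof of part (b)]
Let $T=\lceil Ln/\log_2n\rceil$ for a constant $L$ chosen below, and let $\ell=n/\log^2n$. For each $v$, the decoder first takes a smallest set $S_0$ that $(\log n)$-fits $v$. It then maximizes $\Lambda(S)$ over sets with $|S\triangle S_0|\le\ell$. Fix $v$ and write $\Gamma=\Gamma(v)$. We show that the error probability is $o(1/n)$, uniformly over graphs.

\emph{First stage.} Outside an event of probability $o(1/n)$, the set $\Gamma$ itself $(\log n)$-fits $v$, so $|S_0|\le|\Gamma|$. We claim that $|S_0\triangle\Gamma|\le\ell$. This is clear if $|\Gamma|\le\ell/2$, so assume otherwise.

Call a time $1\le t<T$ \emph{open} if all entries of $g_t(\Gamma)$ exceed $2\log n$. Suppose that at least $\alpha T$ times are open with probability $1-o(1/n)$, for a constant $\alpha>0$. If $S$ and $\Gamma$ both $(\log n)$-fit $v$ and $t$ is open, then $g_t(S)$ is positive and
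\begin{equation}\label{eq:close}
\|g_t(S)-g_t(\Gamma)\|\le2\log n .
\end{equation}
Given the states up to time $t-1$, the difference in \eqref{eq:close} is Gaussian with covariance $\sigma^2|S\triangle\Gamma|WW^\top$. If $|S\triangle\Gamma|>\ell$, then \eqref{eq:close} has conditional probability at most $n^{-d/2+o(1)}$. It therefore holds at $\alpha T$ or more times with probability at most
\[
2^Tn^{-(d/2-o(1))\alpha T}=2^{-(\alpha dL/2-o(1))n}.
\]
A union bound over $S$ proves the claim whenever $L>2/(\alpha d)$.

\emph{Counting open times.} The entries of $W$, $b$ and all ReLU outputs are nonnegative, so
\[
g_t(\Gamma)\ge b+\sigma W\sum_{u\in\Gamma}\xi_u(t)
\]
entrywise. With probability at least $3^{-d}$, independently over $t$, all entries of the last sum exceed $\sqrt{|\Gamma|}/3$. Such a time is open. So $\alpha=3^{-d}/2$ is valid for every $\sigma$.

We next show that $\alpha$ can be close to $1$ when $\sigma$ is small. Let $\eta=2^{-d-1}$, let $b_{\min}$ be the least entry of $b$, and fix $\delta>0$. Call a vertex $u$ \emph{high} at time $t$ if all entries of $g_{t-1}(\Gamma(u))$ are at least $b_{\min}/2$. Call a set \emph{charged} at time $t$ if at least an $\eta$ fraction of its members are high. The empty set is charged. Both properties are determined by $X(t-1)$.

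Condition on the states up to time $t-1$. If a set $S$ of size $k$ is charged at time $t$, then each entry of $g_t(S)$ is at least $b_{\min}+ck$ plus a centered Gaussian of variance at most $C\sigma^2k$. Here $c$ and $C$ depend only on $W$ and $b$. So if $\sigma$ is small in terms of $W,b,\delta$, a vertex whose in-neighborhood is charged at time $t$ is high at time $t+1$ with probability at least $1-\delta$. In every case it is high with probability at least $2^{-d}=2\eta$, since it suffices that the summed noise be entrywise nonnegative.

Let $r_j$ be the supremum, over graphs, vertices and values of $X(s)$, of the conditional probability of not being high at time $s+j$. By Markov's inequality, a given set fails to be charged at that time with conditional probability at most $r_j/(1-\eta)$. Hence
\[
r_{j+1}\le\delta+\frac{1-2\eta}{1-\eta}\,r_j\le\delta+(1-\eta)r_j ,
\]
and $r_j\le2\delta/\eta$ for some constant $j$. Since $|\Gamma|>\ell/2$, a time at which $\Gamma$ is charged is open with conditional probability $1-o(1)$. So each $t>j$ is open with probability at least $1-3\delta/\eta$, given the states up to time $t-j$. Azuma's inequality along each residue class modulo $j$ shows that $\alpha=1-4\delta/\eta$ is valid, with failure probability $e^{-\Omega(T)}$. For small $\delta$ this allows $L=(2+\varepsilon)/d$.

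\emph{Second stage.} When the first stage succeeds, $\Gamma$ is among the remaining candidates, and all of them are within distance $2\ell$ of $\Gamma$. There are $e^{O(\ell\log\log n)}=e^{o(T)}$ such sets. Fix one of them, $S\ne\Gamma$, and put
\[
\Delta_t=\relu(g_t(S))-\relu(g_t(\Gamma)).
\]
Neither set contains $v$. So at stage $t\ge1$ we may reveal first the noise of the other vertices at time $t$, which determines $\Delta_t$, and then $\xi_v(t+1)$. Averaging the $t$-th factor of $\sqrt{\Lambda(S)/\Lambda(\Gamma)}$ over $\xi_v(t+1)$ gives $\exp(-\|\Delta_t\|^2/8\sigma^2)$.

Given the earlier stages, the first entry of $g_t(\Gamma)$ is at least $b_{\min}$ with probability at least $1/2$. The first entry of $g_t(S)-g_t(\Gamma)$ is Gaussian with variance bounded below by a positive constant, so its absolute value is at least $c$ with probability at least $3/4$. Thus $\|\Delta_t\|\ge\min(b_{\min},c)$ with conditional probability at least $1/4$. It follows that
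\[
\Pr[\Lambda(S)\ge\Lambda(\Gamma)]\le\E\sqrt{\Lambda(S)/\Lambda(\Gamma)}\le(1-c')^{T-1}.
\]
A union bound over the $e^{o(T)}$ candidates completes the proof.
\end{proof}

\section{Section~\ref{sec:krylov} Proofs}\label{app:krylov}

This appendix does not use Appendix~B. Vectors are rows, matrices act on the right, and $n-10\le k\le n$.

\subsection{Singular Values of Matrix Polynomials}

For a small absolute constant $c_0\in(0,1)$, call a real $k\times k$ matrix $F$ \emph{spread} if $\|F\|\le2$ and
\[
s_{k-i}(F-\zeta I)\ge c_0\,i/n\qquad\text{for all complex }|\zeta|\le3\text{ and all integers }\sqrt n/c_0\le i<k .
\]

\begin{lem}\label{lem:spread}
Let $A_0$ be the adjacency matrix of a uniformly random directed or undirected graph on $k$ vertices. Then $F=(A_0-J/2)/\sqrt n$ is spread with probability $1-n^{-\omega(1)}$.
\end{lem}

\begin{proof}
The norm bound is (F1).

In the directed case, fix $\zeta$ and an integer $j\ge\sqrt n$ with $2j<k$, and keep only the first $k-j$ rows of $F-\zeta I$. For one of these rows, say row $a$, consider the span of the others together with the $a$-th unit vector. This space has codimension at least $j$. Modulo this space, row $a$ is an independent sign vector divided by $2\sqrt n$. By (F2), its squared distance from the space is at least $j/(8n)$, except with probability $2e^{-cj}$.

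If this holds for every row, (F3) bounds the sum of the inverse squared singular values of the submatrix by $8n^2/j$. Its $(k-2j)$-th singular value is then at least $j/(3n)$, and so is $s_{k-2j}(F-\zeta I)$. Take $j=\lfloor i/2\rfloor$, and take a union bound over $i$ and over a $(1/n)$-net of the disc $|\zeta|\le3$. Singular values are $1$-Lipschitz in $\zeta$, so the claim follows.

In the undirected case, the singular values of $F-\zeta I$ are the distances from $\zeta$ to the real eigenvalues of $F$. The matrix $2\sqrt nF$ differs from a symmetric sign matrix as in (F4) by a diagonal matrix of norm at most $2$. So the number of eigenvalues of $F$ within $c_0i/n$ of $\operatorname{Re}\zeta$ is at most $C\sqrt n\,(4c_0i/\sqrt n+5)$. This is at most $9Cc_0i\le i$ when $i\ge\sqrt n/c_0$ and $c_0$ is small.
\end{proof}

Set $K=(5e/c_0)^{20}$.

\begin{lem}\label{lem:poly}
Let $F$ be spread and $1\le t\le t_n$. Let $q$ be a polynomial of degree at most $t$ with leading coefficient $\pm1$, and let $P$ be an orthogonal projection of corank at most $t$. Then $q(F)P$ has at least $0.9n$ singular values that are at least $K^{-t}$.
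\end{lem}

\begin{proof}
Write $q(F)$ as a product of commuting factors $F-\zeta I$, up to sign. A factor with $|\zeta|>3$ has least singular value at least $1$. Multiplying by it decreases no singular value, so we may discard such factors.

In each other factor, replace the smallest $r=\lceil\sqrt n/c_0\rceil$ singular values by $1$. The modified factor has norm at most $5$, and its determinant has modulus at least $\prod_{i=1}^n(c_0i/n)\ge(c_0/e)^n$. The product $M$ of the modified factors therefore satisfies
\[
\|M\|\le5^t,\qquad|\det M|\ge(c_0/e)^{nt}.
\]
If more than $n/20$ singular values of $M$ were below $K^{-t}$, we would get $|\det M|<5^{nt}K^{-nt/20}=(c_0/e)^{nt}$, a contradiction. Undoing the modifications and multiplying by $P$ changes $M$ by a matrix of rank at most $tr+t=o(n)$. By interlacing, at least $k-n/20-o(n)\ge0.9n$ singular values remain at least $K^{-t}$.
\end{proof}

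\subsection{Anti-Concentration}

\begin{lem}\label{lem:anti}
Let $m\in\{1,10\}$ and $\kappa>0$. Let $B_1,\dots,B_m$ be real $k\times k$ matrices, each with at least $0.9n$ singular values that are at least $\kappa$. Let $a_1,\dots,a_m$ be independent and uniform on $\{0,1\}^k$. For every $y\in\R^k$,
\[
\Pr\Big[\Big\|y+\sum_{i=1}^ma_iB_i\Big\|\le\frac{\kappa}{n^2}\Big]\le
\begin{cases}2^{-0.9n},&m=1,\\ 4\cdot4^{-0.9n},&m=10.\end{cases}
\]
\end{lem}

\begin{proof}
Let $B$ be one of the matrices, and let $w$ be an integer random vector with independent coordinates whose atoms have mass at most $\alpha$. We first show that for every $y$,
\begin{equation}\label{eq:odl}
\Pr\big[\|y+wB\|<\kappa/(2n)\big]\le\alpha^{0.9n}.
\end{equation}
Let $r=\lceil0.9n\rceil$, and let $\Phi$ be the $k\times r$ matrix of the top left singular vectors of $B$. Then $\|xB\|\ge\kappa\|x\Phi\|$ for all $x$. Choose a set $I$ of $r$ rows that maximizes $|\det\Phi_I|$. By Cramer's rule, the entries of $\Phi\Phi_I^{-1}$ have modulus at most $1$, so $\|\Phi_I^{-1}\|=\|\Phi\Phi_I^{-1}\|\le n$. Hence $\|xB\|\ge\kappa/n$ for every nonzero integer vector $x$ supported on $I$. Given the coordinates of $w$ outside $I$, at most one value of the coordinates in $I$ satisfies the event in \eqref{eq:odl}. This proves \eqref{eq:odl}, and with $\alpha=1/2$ it settles the case $m=1$.

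Now let $m=10$ and $\rho=\kappa/n^2$. For a Gaussian vector $\theta$ with mean zero and covariance $\rho^{-2}I$, we have
\[
\psi(x):=e^{-\|x\|^2/2\rho^2}=\E_\theta\,e^{\mathrm i\langle\theta,x\rangle}.
\]
Let $\varphi_i$ be the characteristic function of $a_iB_i$. By H\"older's inequality, the probability in the lemma is at most
\[
e^{1/2}\,\E\,\psi\Big(y+\sum_ia_iB_i\Big)\le e^{1/2}\,\E_\theta\prod_i|\varphi_i(\theta)|
\le e^{1/2}\prod_i\big(\E_\theta|\varphi_i(\theta)|^{10}\big)^{1/10}.
\]
The function $|\varphi_i|^{10}$ is the characteristic function of $wB_i$, where $w$ is the alternating sum of ten independent copies of $a_i$. The atoms of each coordinate of $w$ have mass at most $\binom{10}5/2^{10}<1/4$. By \eqref{eq:odl},
\[
\E_\theta|\varphi_i(\theta)|^{10}=\E\,\psi(wB_i)\le4^{-0.9n}+e^{-n^2/8}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:krylov}}

\begin{proof}
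Put $\hat A=A/\sqrt n$. Let $\mathcal G$ be the event that $(A_0-J/2)/\sqrt n$ is spread for every principal submatrix $A_0$ of $A$ obtained by deleting at most ten vertices. By Lemma~\ref{lem:spread} and a union bound, $\Pr[\mathcal G]=1-o(1)$. On $\mathcal G$ we have $s_1(\hat A)\le\sqrt n$ and $s_2(\hat A)\le2$.

Fix a nonzero $z\in\{0,\pm1\}^n$ and $1\le t\le t_n$. We bound the probability that $\mathcal G$ holds and $t$ is the first index at which the claimed inequality fails for $z$. It cannot fail at $t=0$. Suppose that this event occurs.

\smallskip\noindent
\emph{Step 1: a polynomial with controlled coefficients.}
The space $\mathcal K$ spanned by $z,z\hat A,\dots,z\hat A^{t-1}$ has dimension $t$. Let $H$ be the compression of $\hat A$ to $\mathcal K$, and let
\[
p(x)=\det(xI-H)=\sum_{j=0}^tp_jx^{t-j},\qquad p_0=1 .
\]
We have $zH^j=z\hat A^j$ for $j<t$, and $zH^t$ is the projection of $z\hat A^t$ onto $\mathcal K$. By the Cayley--Hamilton theorem, $zp(\hat A)$ is orthogonal to $\mathcal K$. Hence
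\begin{equation}\label{eq:small}
\|zp(\hat A)\|=n^{-t/2}\beta_t(z)<K^{-t}n^{-3}.
\end{equation}
Define the Horner vectors
\[
h_0=z,\qquad h_{j+1}=h_j\hat A+p_{j+1}z,
\]
so that $h_t=zp(\hat A)$. The usual expansion of the adjugate gives
\[
z\adj(xI-H)=\sum_{j=0}^{t-1}h_jx^{t-1-j}.
\]
Compression does not increase singular values. So for $|x|=1$, one singular value of $xI-H$ is at most $1+\sqrt n$ and the others are at most $3$. Both $|p(x)|$ and $\|\adj(xI-H)\|$ are then at most $\sqrt n\,3^t$. Cauchy's estimates yield
\begin{equation}\label{eq:coef}
|p_j|\le n3^t\quad(j\le t),\qquad\|h_j\|\le n3^t\quad(j<t).
\end{equation}

\smallskip\noindent
\emph{Step 2: isolating a few rows.}
Let $U$ consist of the first ten vertices in the support of $z$, or of just the first one if the support has fewer than ten. Let $A_0$ be the submatrix on $V\setminus U$, and put $\hat A_0=A_0/\sqrt n$. A prime denotes restriction to $V\setminus U$. For $u\in U$, let $a_u$ be row $u$ of $A$ restricted to $V\setminus U$. In both graph models the $a_u$ are independent uniform binary vectors, independent of $A_0$.

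The Horner recursion restricts to
\[
h'_{j+1}=h'_j\hat A_0+n^{-1/2}\sum_{u\in U}(h_j)_u\,a_u+p_{j+1}z' .
\]
Unrolling it gives
\begin{equation}\label{eq:unroll}
h_t'=z'p(\hat A_0)+n^{-1/2}\sum_{u\in U}a_u\,q_u(\hat A_0),
\qquad q_u(x)=\sum_{j=0}^{t-1}(h_j)_u\,x^{t-1-j}.
\end{equation}
Each $q_u$ has leading coefficient $z_u=\pm1$.

\smallskip\noindent
\emph{Step 3: removing the large eigenvalue.}
Write $\hat A_0=F+J/(2\sqrt n)$, where $F$ is spread. Let $P$ be the orthogonal projection onto the complement of the span of the row vectors $\one F^i$, $0\le i<t$. It depends only on $A_0$ and $t$, and has corank at most $t$. The identity
\[
\hat A_0^j-F^j=\frac1{2\sqrt n}\sum_{i=0}^{j-1}\hat A_0^{j-1-i}JF^i
\]
shows that $\hat A_0^jP=F^jP$ for $j\le t$. Multiplying \eqref{eq:unroll} by $P$ and using \eqref{eq:small}, we get
\begin{equation}\label{eq:linear}
\Big\|z'p(F)P+n^{-1/2}\sum_{u\in U}a_u\,q_u(F)P\Big\|\le K^{-t}n^{-3}.
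\end{equation}

\smallskip\noindent
\emph{Step 4: a net of polynomials.}
The polynomials $p$ and $q_u$ depend on the rows $a_u$. To remove this dependence, round their non-leading coefficients to multiples of $(2K)^{-t}n^{-5}$. Since $\|F\|\le2$, this changes the left side of \eqref{eq:linear} by at most $11\sqrt n\,K^{-t}n^{-5}$. So the rounded polynomials satisfy \eqref{eq:linear} with right side $\kappa/n^2$, where $\kappa=K^{-t}n^{-1/2}$.

At most $11t$ coefficients are rounded. By \eqref{eq:coef}, the rounded polynomials belong to a deterministic list of at most
\[
\big(n^7(6K)^t\big)^{11t}=e^{O(t^2+t\log n)}=e^{o(n)}
\]
tuples. Here we use $t\le t_n=o(\sqrt n)$.

Now condition on any $A_0$ for which $F$ is spread, and fix one tuple from the list. By Lemma~\ref{lem:poly}, the matrices $B_u=n^{-1/2}q_u(F)P$ satisfy the hypothesis of Lemma~\ref{lem:anti} with this $\kappa$. Summing over the list, the event under consideration has probability at most $e^{o(n)}4^{-0.9n}$ if $|U|=10$, and at most $e^{o(n)}2^{-0.9n}$ if $|U|=1$.

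There are at most $3^n$ vectors $z$ of the first kind and $n^{O(1)}$ of the second. Since $4^{0.9}>3$, a union bound over $z$ and $t$ completes the proof.
\end{proof}

\end{document}
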